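# Proposal Speed and Sharp Mixing Times for Context-Dependent Evolutionary Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rates of a context-dependent evolutionary model are the product of an independent-site rate and a context multiplier. The component-wise Metropolis sampler for latent paths draws its proposals from the first factor. Moving a constant $c$ from the second factor to the first leaves the model unchanged, and we ask whether it changes the order of the mixing time. For the CpG model with multiplier $\lambda>1$, at fixed divergence time and for typical sequences of length $n$, we find two phase transitions. The warm-start mixing time is $n(\lambda/c)^{(1+o(1))\log n/\log\log n}$ for $c<\lambda$, is $n\exp(\Theta(\sqrt{\log n}))$ for $\lambda\le c<\lambda^2$, and is $\Theta(n)$ for $c\ge\lambda^2$. The chain has a spectral gap only in the last case. For every neighbor-dependent model and all endpoints, at bounded divergence time, the warm-start mixing time is at most $n^{1+o(1)}$, and a sufficiently large $c$ gives a gap of order $1/n$. The previous bound, for a blocked version of the chain, was exponential in the size of the largest cluster of observed mutations. As a consequence, sequential Monte Carlo approximates the marginal sequence likelihood in polynomial time for all endpoints.

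## 1. Introduction

Consider two aligned DNA sequences $\mathbf x$ and $\mathbf y$ of length $n$, separated by evolutionary time $T$. Under an *independent site model* (ISM), the unobserved path from $\mathbf x$ to $\mathbf y$ can be sampled exactly, one site at a time [7]. Effects such as CpG hypermutability [9, 10] and somatic hypermutation [23] call for a *dependent site model* (DSM), in which the ISM rate $\gamma$ is multiplied by a function $\phi$ of the nearby letters. Paths are then usually sampled by Markov chain Monte Carlo (MCMC). A standard algorithm [12, 19] proposes a new path for one site from the ISM and accepts or rejects it under the DSM.

Little is known about the cost of such methods. Mathews and Schmidler [15] showed that importance sampling from the ISM has complexity exponential in the number $r$ of observed mutations. In [16] they analyzed a blocked form of the Metropolis chain, assuming $r=O(\sqrt n)$ and $T=O(r/n)$. Their warm-start mixing bound is exponential in the size $r_\star$ of the largest island of neighboring mutations, and yields a similar bound for sequential Monte Carlo (SMC). They leave open both improved upper bounds and lower bounds. Because a path can have any number of jumps, the ratio of target to proposal may be unbounded, and so they work with the approximate spectral gap of Atchadé [2].

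This construction contains a free parameter. The pairs $(\gamma,\phi)$ and $(c\gamma,\phi/c)$ define the same DSM and have the same ratio $\phi_{\max}/\phi_{\min}$, but they define different samplers. We call $c$ the *proposal speed* and ask:

> For which proposal speeds does the chain have a true spectral gap, and how does the speed affect its mixing time?

The theory of independence samplers [17] suggests an answer. Once $c\ge\phi_{\max}$ the ratio of target to proposal is bounded, so one expects a gap from that point on. This is false. For the CpG model, where $\phi_{\max}=\lambda$, the gap of the single-site chain opens exactly at $c=\lambda^2$. Between $\lambda$ and $\lambda^2$ lies a separate phase, in which groups of adjacent sites trap one another.

We first determine the mixing time of the CpG model in all three phases. We then treat general neighbor-dependent models, obtaining nearly linear bounds that do not involve $r$ or $r_\star$, and a polynomial bound for SMC. All the upper bounds come from one Poincaré inequality, whose constant is independent of $n$ and which uses only updates at local maxima of the jump count.

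The closest earlier result is [16]. Closest in technique is the work of Crosson and Harrow [4] on path integral Monte Carlo for quantum spin chains. They truncate the number of jumps per site and sweep along the chain, obtaining polynomial or quasi-polynomial bounds. For one-dimensional systems with *bounded* interactions, a uniform gap is classical [8]. Our proofs also borrow the sweeping paths of [3], the exchange of clusters between two samples [22], Ruelle's treatment of unbounded spins [21], and weak Poincaré inequalities [1, 20].

Section 2 defines the models and algorithms, and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds, Section 6 treats SMC, and Section 7 discusses limitations. Two supporting lemmas are proved in Appendix A.

## 2. Background and Notation

### 2.1. Neighbor-Dependent Models

Fix an alphabet of size $q+1\ge2$ and an even integer $k=2h\ge2$. Distinct sites are *neighbors* if they are at distance at most $h$. The context of site $i$ is $\tilde x_i=(x_{i-h},\dots,x_{i+h})$, with fixed letters beyond the ends of the sequence. Site $i$ mutates to $b\ne x_i$ at rate
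$$\tilde\gamma_i(b;\tilde x_i)=\gamma_i(b;x_i)\,\phi(b;\tilde x_i).\tag{1}$$
Both factors are bounded above and below by positive constants. We write $\phi_\star=\phi_{\max}/\phi_{\min}$.

**Example: the CpG model.** Here the alphabet is $\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$, $k=2$, and
$$\phi(b;\tilde x_i)=\lambda^{\mathbf 1\{x_{i-1}x_i=\mathtt{CG}\}+\mathbf 1\{x_ix_{i+1}=\mathtt{CG}\}},\qquad\lambda>1.\tag{2}$$
The two indicators cannot both equal one, so $\phi\in\{1,\lambda\}$.

A path from $\mathbf x$ to $\mathbf y$ is a vector $P=(P_1,\dots,P_n)$, where $P_i$ is a trajectory on $[0,T]$ from $x_i$ to $y_i$ with $m_i$ jumps. We call $P_i$ *direct* if $m_i\le1$. Let $\nu_i$ be counting measure on the successive letters times Lebesgue measure on the ordered jump times, divided by $T^{r_i}$, where $r_i=\mathbf 1\{x_i\ne y_i\}$. The restriction $\nu_i^0$ of $\nu_i$ to direct paths is a probability measure, and
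$$\nu_i(m_i=m)\le q^mT^{m-r_i}/m!.\tag{3}$$
With respect to $\nu=\bigotimes_i\nu_i$, the endpoint-conditioned law $\pi$ has density proportional to $w=\prod_iw_i$, where
$$w_i(P)=\Big(\prod_{\text{jumps of }P_i}\tilde\gamma_i\Big)\exp\Big(-\int_0^T\sum_{b\neq x_i(t)}\tilde\gamma_i(b;\tilde x_i(t))\,dt\Big).$$
Each rate in the product is evaluated in the context just before the jump.

Throughout, $0<T\le T_0$. The symbol $C$ denotes a constant that may change from line to line. It depends only on $q$, $k$, the bounds on the rates, $c$ and $T_0$, and also on $T$ in statements where $T$ is fixed. It never depends on $n$, $\mathbf x$ or $\mathbf y$. We write $\asymp$ for equality up to such constants.

### 2.2. The Component-Wise Metropolis Chain

Let $\mu_i$ be the law of a single-site chain with rates $c\gamma_i$, conditioned to go from $x_i$ to $y_i$ in time $T$. We use the same symbol for its density with respect to $\nu_i$. The kernel $\mathsf K_c$ picks a uniform site $i$ and draws $\xi\sim\mu_i$. It moves to $P^{i\leftarrow\xi}$, the path with $P_i$ replaced by $\xi$, with probability
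$$\alpha_i(P,\xi)=\min\Big\{1,\frac{w(P^{i\leftarrow\xi})\,\mu_i(P_i)}{w(P)\,\mu_i(\xi)}\Big\}.$$
For $c=1$ this is the chain of [16] with blocks of one site.

Let $\Gamma_i(\xi)$ be the product of $\gamma_i$ over the $m(\xi)$ jumps of $\xi$, and let $\Phi(P)$ be the product of $\phi/c$ over all jumps of $P$. Changing one site alters at most $k+1$ of the exponential factors in $w$, each by a bounded ratio. Together with (3), this gives
$$\mu_i(\xi)\asymp c^{m(\xi)}\Gamma_i(\xi),\qquad \alpha_i(P,\xi)\asymp\min\big\{1,\Phi(P^{i\leftarrow\xi})/\Phi(P)\big\}.\tag{4}$$

The Dirichlet form of $\mathsf K_c$ is
$$\mathcal E(f)=\frac1{2n}\sum_i\mathcal E_i(f),\qquad\mathcal E_i(f)=\iint\pi(dP)\,\mu_i(d\xi)\,\alpha_i(P,\xi)\big(f(P)-f(P^{i\leftarrow\xi})\big)^2,$$
and $\operatorname{Gap}(\mathsf K_c)=\inf_f\mathcal E(f)/\operatorname{Var}_\pi f$. A law $\eta$ is *$\omega$-warm* if $\eta\le\omega\pi$. The mixing time $\tau(\epsilon,\omega)$ is the least $t$ such that $\|\eta\mathsf K_c^t-\pi\|_{\rm TV}\le\epsilon$ for every $\omega$-warm $\eta$. We take $\epsilon\le1/4$ and $\omega\ge2$, and write
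$$\tau=\tau(1/4,2),\qquad L=\log(n\omega^2/\epsilon^2).$$

### 2.3. The SMC Algorithm

We use Algorithm 1 of [16] with the factorization $(c\gamma,\phi/c)$. For $v=0,\dots,V$, let $\pi_v$ be the endpoint-conditioned law with rates $c\gamma_i(\phi/c)^{v/V}$. The algorithm draws $N$ particles from the ISM $\pi_0$. At stage $v$ it weights them by the ratio of successive unnormalized path densities and resamples. It then applies to each particle $s$ steps of the kernel of Section 2.2, with target $\pi_v$ and proposals $\mu_i$. The estimate of $p_T(\mathbf y\mid\mathbf x)$ is the ISM likelihood times the product of the $V$ average weights. The cost is $NVs$ site updates.

## 3. Main Results

One of our lower bounds needs stretches of the initial sequence that contain neither $\mathtt C$ nor $\mathtt G$.

**Assumption 1.** For every $W$ there is $\sigma>0$ such that, for all large $n$, the sequence $\mathbf x$ contains at least $n^\sigma$ disjoint intervals of length $W$ with all letters in $\{\mathtt A,\mathtt T\}$.

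This holds almost surely when the letters of $\mathbf x$ come from a Markov chain with positive transition probabilities.

**Theorem 1.** *Consider the CpG model with $\lambda>1$, $T$ and $c$ fixed. Let $\mathbf x$ satisfy Assumption 1 and let $\mathbf y$ be arbitrary. As $n\to\infty$:*

*(a) if $c<\lambda$, then*
$$\log\frac{\tau}{n}=\Big(\log\frac\lambda c+o(1)\Big)\frac{\log n}{\log\log n};$$

*(b) if $\lambda\le c<\lambda^2$, then $\log(\tau/n)=\Theta(\sqrt{\log n})$;*

*(c) if $c\ge\lambda^2$, then $\tau=\Theta(n)$ and $\operatorname{Gap}(\mathsf K_c)=\Theta(1/n)$.*

*In cases (a) and (b), $\operatorname{Gap}(\mathsf K_c)=0$ for all large $n$. Assumption 1 is needed only for the lower bound and the vanishing gap in (b).*

The default choice $c=1$ lies in the slowest phase, and so does the choice that averages $\phi$ over contexts.

Phase (b) is of independent interest. There $\Phi\le1$, so the density of $\pi$ with respect to $\bigotimes_i\mu_i$ is bounded, and updating all sites at once gives a uniformly ergodic chain [17]. Updating one site at a time gives a reversible chain with no gap, which is therefore not even geometrically ergodic [18]. Johnson, Jones and Neath [11, Section 3.1.1] asked whether a bounded density ratio makes the systematic-scan component-wise sampler uniformly ergodic. By their Theorem 3, that would imply uniform ergodicity of the random scan. The CpG model thus gives a negative answer, though we do not claim it is the first counterexample.

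The next result applies to every model of the form (1). Put $c_+=\phi_{\max}\phi_\star^k$.

**Theorem 2.** *The following hold for all $n$, $\mathbf x$, $\mathbf y$ and $T\le T_0$.*

*(a) For every $c>0$, $\ \tau(\epsilon,\omega)\le n\exp(CL/\log L)$.*

*(b) If $c\ge c_+$, then $\operatorname{Gap}(\mathsf K_c)\ge1/(Cn)$ and $\tau(\epsilon,\omega)\le Cn\log(\omega/\epsilon)$.*

*(c) Fix $\sigma>0$. If $T\le n^{-\sigma}$ and $\omega/\epsilon\le n^{1/\sigma}$, then for every $c>0$, $\ \tau(\epsilon,\omega)\le C_\sigma n\log(\omega/\epsilon)$.*

*(d) For every $c>0$, the chain started from $\bigotimes_i\nu_i^0$ is within $\epsilon$ of $\pi$ after $n^2\exp(CL/\log L)$ steps, where $L$ is evaluated at $\omega=2$.*

Part (c) covers the regime of [16]. In that regime the single-site chain has $\tau=O(n)$ however large the islands are. Part (d) needs no warm start: it initializes by placing each observed mutation at a uniform time. Part (b) also gives a bound for exact Gibbs sampling of site paths [6, 12].

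**Corollary 1.** *For all $\mathbf x$, $\mathbf y$ and $T\le T_0$, the random-scan single-site Gibbs sampler for $\pi$ has spectral gap at least $1/(Cn)$.*

The form of the bound in Theorem 2(a) is optimal whenever the proposal is slow. Hold the $k$ neighbors of a site at fixed letters, move the site around a cycle of at least two distinct letters, and take the geometric mean of $\phi$ along the cycle. Let $c_-$ be the largest such mean. For the CpG model $c_-=\lambda$, attained by $\mathtt{CCG}\to\mathtt{CGG}\to\mathtt{CCG}$.

**Theorem 3.** *Fix $T$ and $c<c_-$. For all $\mathbf x$ and $\mathbf y$, we have $\operatorname{Gap}(\mathsf K_c)=0$ whenever $n>k$, and*
$$\log\frac\tau n\ge\Big(\log\frac{c_-}c-o(1)\Big)\frac{\log n}{\log\log n}.$$

Finally, with single-site moves SMC is a fully polynomial randomized approximation scheme for all endpoints.

**Theorem 4.** *Let $c\ge c_+$. For all $\mathbf x$, $\mathbf y$ and $T\le T_0$, the algorithm of Section 2.3 estimates $p_T(\mathbf y\mid\mathbf x)$ within relative error $\epsilon$, with probability at least $3/4$, using $O(n^3\epsilon^{-2}\log(n/\epsilon))$ site updates.*

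## 4. Upper Bounds on the Mixing Time

### 4.1. Background and Notation

The first lemma is the standard passage from a weak Poincaré inequality to a mixing bound [1, 20].

**Lemma 1.** *Suppose $R\ge1$ and $\operatorname{Var}_\pi f\le R\,\mathcal E(f)+\Delta\|f\|_\infty^2$ for all bounded $f$. If $\Delta\omega^2\le\epsilon^2$, then $\tau(\epsilon,\omega)\le\lceil R\log(\omega/\epsilon^2)\rceil$.*

*Proof.* Given the other sites, the update at site $i$ is an independence sampler, and hence is positive semidefinite [13]. Indeed, if $g$ is the density of its target with respect to $\mu_i$, its accepted moves have the positive semidefinite kernel
$$\min\{g(\xi),g(\xi')\}=\int_0^\infty\mathbf 1\{g(\xi)>u\}\mathbf 1\{g(\xi')>u\}\,du.$$
Rejections add a nonnegative multiplication operator. Thus $\mathsf K_c^2\le\mathsf K_c$.

Let $f=d\eta/d\pi\le\omega$ and $v_t=\operatorname{Var}_\pi(\mathsf K_c^tf)$. Then
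$$v_{t+1}\le v_t-\mathcal E(\mathsf K_c^tf)\le(1-1/R)v_t+\Delta\omega^2/R.$$
Since $v_0\le\omega$, we get $4\|\eta\mathsf K_c^t-\pi\|_{\rm TV}^2\le v_t\le\omega e^{-t/R}+\Delta\omega^2$. ∎

We will also need tilted and conditioned versions of $\pi$, so we isolate the two properties used. A probability measure proportional to $\prod_iw_i\,d\nu$ is *admissible* with constant $A\ge2$ if:

- $\nu_i$ gives mass one to the direct paths, and $\nu_i(m_i=m)\le A^m/m!$;
- $w_i$ depends only on site $i$ and its neighbors, and $A^{-(m_i+1)}\le w_i\le A^{m_i+1}$.

By (3), $\pi$ is admissible with $A\le C$. Until the end of Section 4.2, $\pi$ may be any admissible measure, and constants depend only on $A$ and $k$.

To *erase* a site $j$ is to replace its path by an independent draw from $\nu_j^0$. Let $P^S$ be the result of erasing the sites in $S$. Call $S$ *removable* for $P$ if $m_l\le m_j+h$ whenever $j\in S$ and $l\notin S$ are neighbors. The following lemma is proved in Appendix A.

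**Lemma 2.** *There is a constant $A_1\ge A^3$ with the following property. For $j\in S$, let $B_j$ be a set of non-direct paths at site $j$, and put $\|B_j\|=\int_{B_j}A_1^{m_j}d\nu_j$. Then, for $P\sim\pi$ and $F\ge0$,*
$$\mathbb E\big[\mathbf 1\{S\text{ removable},\ P_j\in B_j\ \forall j\in S\}\,F(P^S)\big]\le\mathbb E_\pi[F]\prod_{j\in S}\|B_j\|,\tag{5}$$
$$\pi(P_j\in B_j\ \forall j\in S)\le\prod_{j\in S}\|B_j\|.\tag{6}$$

Put $\theta(u)=\sum_{m\ge u}(AA_1)^m/m!$, so that $\|\{m_j\ge u\}\|\le\theta(u)$. This function decays faster than any exponential. We can therefore fix an integer $H\ge k$ such that
$$\theta:=\theta(H+1)\quad\text{and}\quad p:=A^{-4k(H+1)}\qquad\text{satisfy}\qquad16\,\theta<p/k.$$
Then $\rho:=e^{-p/k}(1+8\theta)^2<1$.

A site is *heavy* if it has more than $H$ jumps, and *light* otherwise. Let $N_J(P)$ be the number of heavy sites in $J$. Expanding $\prod_{j\in J}(1+3\cdot\mathbf 1\{j\text{ heavy}\})$ and using (6) gives
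$$\mathbb E_\pi\big[4^{N_J}\big]\le(1+3\theta)^{|J|}.\tag{7}$$

Site $i$ is a *peak* of $P$ if $m_l\le\max\{m_i+h,H\}$ for every neighbor $l$. For a function $f$, set
$$\nabla_i(P)=\mathbf 1\{i\text{ is a peak of }P\}\int\big(f(P)-f(P^{i\leftarrow\xi})\big)^2\,\nu_i^0(d\xi).$$

**Proposition 1.** *For every admissible $\pi$ and every $f\in L^2(\pi)$,*
$$\operatorname{Var}_\pi f\le C\sum_{i=1}^n\mathbb E_\pi[\nabla_i].$$

#### 4.1.1. Proof Overview

We take two independent samples from $\pi$ and divide the sequence into random segments on which they can be exchanged independently. This bounds the variance by a sum over segments. Within a segment we erase the heavy sites of the first sample, sweep across the light sites, and then restore the heavy sites of the second sample.

The order of erasure matters. Erasing from left to right would use sites that are not peaks. Erasing the largest jump count first would send too much mass through a single move. We erase in increasing order of $j-m_j$, which avoids both problems. Afterwards it remains to estimate how often the Metropolis chain accepts the erasure of a peak.

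### 4.2. Proof of Proposition 1

Let $P,P'$ be independent with law $\pi$. Write $P\oplus_IP'$ for the path equal to $P'$ on $I$ and to $P$ elsewhere. All ranges of sites are intersected with $[1,n]$.

For each positive multiple $e$ of $k$ with $e<n$, let $U_e=\prod_{e-h<i\le e+h}w_i$. This collects the factors that involve sites on both sides of the bond $(e,e+1)$, and it depends only on the sites in $(e-k,e+k]$. Different values of $e$ use different factors.

Call $e$ *clear* if all sites in $(e-k,e+k]$ are light in both $P$ and $P'$. In that case $\sqrt p\le U_e(P)U_e(P')\le1/\sqrt p$. Given $(P,P')$, cut each clear bond independently with probability
$$\frac{\sqrt p}{U_e(P)U_e(P')}\in[p,1].$$
The cuts divide the sequence into intervals, which we call *segments*. For $I=[a,b]$ write $I^+=[a-k,b+k]$. If $I$ is a segment, then the sites of $I^+\setminus I$ are light in both samples.

**Lemma 3.** *Given the cuts, exchanging $P$ and $P'$ on a segment preserves their joint law, and*
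$$\operatorname{Var}_\pi f\le\tfrac12\,\mathbb E\sum_{\text{segments }I}\big(f(P)-f(P\oplus_IP')\big)^2.\tag{8}$$
*Moreover, for every interval $J$,*
$$\mathbb P(J\text{ lies in one segment}\mid P,P')\le8e^{-p|J|/k}\,4^{N_J(P)+N_J(P')}.\tag{9}$$

*Proof.* The joint density of $(P,P')$ and the cuts is proportional to a product of three kinds of factors:

- $\sqrt p\,\mathbf 1\{e\text{ clear}\}$ for each cut $e$;
- $U_e(P)U_e(P')-\sqrt p\,\mathbf 1\{e\text{ clear}\}$ for each uncut $e$;
- $w_i(P)w_i(P')$ for each remaining $i$.

The first kind is unchanged by any sitewise exchange. Each of the others is symmetric in $(P,P')$ and depends on only one segment. This proves the invariance.

Now attach independent uniform signs $\varsigma=(\varsigma_I)$ to the segments. Let $F(\varsigma)$ be $f$ of the first sample after exchanging on all negative segments, and let $\varsigma^I$ be $\varsigma$ with the sign of $I$ reversed. Enflo's inequality [5] states that
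$$\mathbb E\big(F(\varsigma)-F(-\varsigma)\big)^2\le\sum_I\mathbb E\big(F(\varsigma)-F(\varsigma^I)\big)^2.$$
In Fourier coefficients this is just $\sum_{|S|\text{ odd}}\hat F(S)^2\le\sum_S|S|\hat F(S)^2$. Averaging and using the invariance, the left side becomes $2\operatorname{Var}_\pi f$, and we obtain (8).

For (9), at least $|J|/k-3$ values of $e$ satisfy $(e-k,e+k]\subset J$. Each heavy site prevents at most two of them from being clear. The probability that none is cut is therefore at most $(1-p)^{|J|/k-3-2N_J(P)-2N_J(P')}$, and $p\le1/2$. ∎

For a segment $I$, let $Q$ and $Q'$ be obtained from $P$ and $P'$ by erasing their heavy sites in $I$. Consider the route
$$P\to Q\to Q\oplus_IQ'\to P\oplus_IP'.$$
By the invariance, its first and last steps have the same mean square. Hence (8) gives $\operatorname{Var}_\pi f\le3\Sigma_1+\frac32\Sigma_2$, where
$$\Sigma_1=\mathbb E\sum_{\text{segments }I}\big(f(P)-f(Q)\big)^2,\qquad\Sigma_2=\mathbb E\sum_{\text{segments }I}\big(f(Q)-f(Q\oplus_IQ')\big)^2.$$
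Proposition 1 now follows from the next two lemmas.

**Lemma 4.** $\Sigma_1\le C\sum_i\mathbb E_\pi[\nabla_i]$.

*Proof.* Erase the heavy sites of each segment in increasing order of $j-m_j$, breaking ties from the left. Let $\mathcal F(i,m,S)$ be the event that $m_i=m>H$ and that $S$ is the set of sites in the segment of $i$ erased before $i$. The inequality $(\sum_{t\ge0}d_t)^2\le2\sum_t2^td_t^2$ gives
$$\Sigma_1\le2\sum_{i,m,S}2^{|S|}\,\mathbb E\big[\mathbf 1_{\mathcal F(i,m,S)}\big(f(P^S)-f(P^{S\cup\{i\}})\big)^2\big].\tag{10}$$

Fix $i,m,S$. Put $z=i-m$, $S^-=\{j\in S:j<z\}$ and $S^+=S\setminus S^-$. Let $J=[\min S^-,z-1]$, with $J=\emptyset$ if $S^-=\emptyset$. On $\mathcal F(i,m,S)$ the following hold.

1. *$S$ is removable, and $i$ is a peak of $P^S$.* Let $j\in S\cup\{i\}$ and let $l\notin S$ be a heavy neighbor of $j$. Then $l$ lies in the same segment and comes later in the order, so $m_l\le m_j+l-j\le m_j+h$.
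2. *Every $j\in S$ has $m_j\ge\max\{H+1,j-z\}$.* This is because $j$ is heavy and $j-m_j\le z$.
3. *$J$ lies in one segment, and $N_J(P)=|S^-|$.* The interval $J$ lies between $\min S^-$ and $i$, and any heavy $j\in J$ has $j-m_j<z$, so it precedes $i$.

By item 1, averaging over the new path at $i$ turns the square in (10) into $\nabla_i(P^S)$. By item 3, (9) and (7),
$$\mathbb P(\mathcal F(i,m,S)\mid P)\le8\cdot4^{|S^-|}\big(e^{-p/k}(1+3\theta)\big)^{|J|}.$$
This probability vanishes unless $m_i=m$, $S$ is removable and item 2 holds. We may therefore apply (5) with $F=\mathbf 1\{m_i=m\}\nabla_i$. The $(i,m,S)$ term of the sum in (10) is at most
$$8\,(8\theta)^{|S^-|}\big(e^{-p/k}(1+3\theta)\big)^{|J|}\Big(\prod_{j\in S^+}2\theta(j-z)\Big)\,\mathbb E_\pi\big[\mathbf 1\{m_i=m\}\nabla_i\big].$$
Summing over $S^+$, over $\ell=|J|$ and over $S^-\subset J$, the total coefficient is at most
$$8\prod_{d\ge0}\big(1+2\theta(d)\big)\sum_{\ell\ge0}\rho^\ell\le C.$$
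Summing over $m$ and $i$ completes the proof. ∎

**Lemma 5.** $\Sigma_2\le C\sum_i\mathbb E_\pi[\nabla_i]$.

*Proof.* Fix $I=[a,b]$, and bound the conditional probability that it is a segment by (9). This probability is zero unless $I^+\setminus I$ is light in both samples. In that case the heavy sites of each sample in $I$ form a removable set. Applying (5) to each sample and summing over the two heavy sets gives a factor $(1+4\theta)^{2|I|}$. Therefore
$$\Sigma_2\le8\sum_I\rho^{|I|}\,\mathbb E\big[\mathbf 1_{\mathcal L_I}\big(f(P)-f(P\oplus_IP')\big)^2\big],\tag{11}$$
where $\mathcal L_I$ is the event that $P$ and $P'$ are both light on $I^+$.

Exchanging the samples on a subinterval of $I$ preserves $\nu\otimes\nu$ and $\mathcal L_I$. It alters at most $2k$ of the products $w_i(P)w_i(P')$, all with $i\in I^+$. On $\mathcal L_I$ it thus changes the density of $(P,P')$ by a bounded factor.

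Pass from $P$ to $P\oplus_IP'$ one site at a time, from left to right. Apply Cauchy–Schwarz, and in the step at site $j$ exchange the samples on $[a,j-1]$. The expectation in (11) is then at most
$$C|I|\sum_{j\in I}\mathbb E\big[\mathbf 1_{\mathcal L_I}\big(f(P)-f(P\oplus_{\{j\}}P')\big)^2\big].$$
On $\mathcal L_I$, site $j$ is a peak of both arguments. Comparing both with the same direct path bounds the square by $2\nabla_j(P)+2\nabla_j(P\oplus_{\{j\}}P')$. One more exchange, at $j$, bounds each summand by $C\,\mathbb E_\pi[\nabla_j]$. Finally, $\sum_{I\ni j}|I|\rho^{|I|}\le\sum_\ell\ell^2\rho^\ell\le C$. ∎

### 4.3. General Models

*Proof of Theorem 2.* Let $i$ be a peak and let $\xi$ be direct. Passing to $P^{i\leftarrow\xi}$ removes $m_i$ factors of $\Phi$, each at most $\phi_{\max}/c$, and inserts at most one. The neighbors of $i$ have at most $km_i+C$ jumps, and the factor of each falls by at most $\phi_\star$. By (4),
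$$\alpha_i(P,\xi)\ge C^{-1}\min\{1,c/c_+\}^{m_i},\qquad\nu_i^0\le C\mu_i.\tag{12}$$
If $c\ge c_+$, Proposition 1 gives $\operatorname{Var}_\pi f\le Cn\,\mathcal E(f)$. With Lemma 1, this proves (b).

For general $c$ and an integer $M\ge1$, (3) and (6) give $\pi(m_i>M)\le(CT)^M/M!$. Using (12) only when $m_i\le M$, we obtain
$$\operatorname{Var}_\pi f\le C^Mn\,\mathcal E(f)+n\frac{(CT)^M}{M!}\|f\|_\infty^2.$$
Lemma 1 applies once $(CT)^M/M!\le e^{-L}$. This holds for some $M\le CL/\log L$, which proves (a). Under the hypotheses of (c) we have $L\le(1+2/\sigma)\log n$ and $T^M\le n^{-\sigma M}$, so a constant $M$ suffices.

For (d), let $\hat\pi$ be $\pi$ conditioned on $\max_im_i\le M$. Let $\hat{\mathsf K}$ be $\mathsf K_c$ modified to reject all proposals with more than $M$ jumps. Restricting each $\nu_i$ shows that $\hat\pi$ is admissible with the same constant. By Proposition 1 and (12), $\hat{\mathsf K}$ has gap at least $C^{-M}/n$.

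The normalizing constant of $\hat\pi$ is at most $C^n$, and $w\ge C^{-n}$ when all sites are direct. Hence $\bigotimes_i\nu_i^0$ is $C^n$-warm for $\hat\pi$. Lemma 1 applies equally to $\hat{\mathsf K}$, which is therefore within $\epsilon/3$ of $\hat\pi$ after some number $t\le C^Mn(n+L)$ of steps.

The two chains can be coupled to agree until a path with more than $M$ jumps is proposed. By (3) and (4), this happens within $t$ steps with probability at most $tC^M/M!$. Also $\|\hat\pi-\pi\|_{\rm TV}\le nC^M/M!$. Both errors are below $\epsilon/3$ for some $M\le CL/\log L$. ∎

*Proof of Corollary 1.* Since each site update is positive semidefinite,
$$\tfrac12\mathcal E_i(f)\le\mathbb E_\pi\big[\operatorname{Var}_\pi(f\mid P_j,\ j\ne i)\big].$$
The Dirichlet form of the Gibbs sampler thus dominates that of $\mathsf K_{c_+}$. ∎

### 4.4. The CpG Model

From here through Section 5, $T$ is fixed.

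Under (2), the letter at site $i$ affects a jump at site $i-1$ only if that jump leaves $\mathtt C$. It affects a jump at site $i+1$ only if that jump leaves $\mathtt G$. A path with $m$ jumps leaves a given letter at most $(m+1)/2$ times. For a peak $i$ and a direct path $\xi$, the bound (12) therefore improves to
$$\alpha_i(P,\xi)\ge C^{-1}\min\big\{1,(c/\lambda)^{m_i}\lambda^{-(m_{i-1}+m_{i+1})/2}\big\}\ge C^{-1}\min\{1,c/\lambda^2\}^{m_i}.\tag{13}$$

Below $\lambda^2$ we need a better way to erase a peak. Holding a site at $\mathtt C$ maximizes the multipliers of its right neighbor. A run of heavy sites can therefore be erased from left to right, provided that each site is first held at $\mathtt C$ for most of $[0,T]$.

**Lemma 6.** *Let $\kappa=\max\{1,\lambda/c\}$. For all integers $M,s\ge2$ and bounded $f$,*
$$\operatorname{Var}_\pi f\le C^s\kappa^Mn\,\mathcal E(f)+Cns^2\Big(\frac{C^M}{M!}+e^{-s^2/2}\Big)\|f\|_\infty^2.$$

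*Proof.* Put $\delta=e^{-s}$ and call $[\delta T,(1-\delta)T]$ the *core*. A *run* is a maximal interval of heavy sites. It is *regular* if it has length at most $s^2$ and each of its sites has at most $M$ jumps, of which at most $s$ lie outside the core. We split $\sum_i\mathbb E_\pi[\nabla_i]$ according to whether $i$ is light, in an irregular run, or in a regular run. By (13), light peaks contribute at most $Cn\,\mathcal E(f)$.

*Irregular runs.* Under $\nu_j$, given their number, the jump times are ordered independent uniform variables. By (6), site $j$ has more than $s$ jumps outside the core with probability at most
$$\sum_m\frac{(AA_1)^m}{m!}\binom ms(2\delta)^s\le Ce^{-s^2/2}.$$
It has more than $M$ jumps with probability at most $C^M/M!$. A given interval of $s^2+1$ sites is entirely heavy with probability at most $\theta^{s^2+1}\le e^{-s^2}$. A union bound within distance $s^2$ of each site shows that irregular runs contribute at most the second term of the lemma.

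*Reduction to whole runs.* For an interval $I$, put
$$R_I=\mathbb E\big[\mathbf 1\{I\text{ is a regular run}\}\big(f(P)-f(P^I)\big)^2\big],\qquad R_\emptyset=0.$$
Suppose that $i$ is a peak in a regular run $[a,b]$. Join $P$ to $P^{\{i\}}$ through
$$P,\quad P^{[a,b]},\quad P^{[a,i]},\quad P^{\{i\}},$$
using the same direct paths throughout. The sets $[a,i]$ and $\{i\}$ are removable. When nonempty, $[i+1,b]$ is a regular run of $P^{[a,i]}$, and $[a,i-1]$ is a regular run of $P^{\{i\}}$. By (5) and $\theta\le1$, the triple $(a,i,b)$ contributes at most $3(R_{[a,b]}+R_{[i+1,b]}+R_{[a,i-1]})$. Regular runs thus contribute at most $9s^2\sum_IR_I$.

*Erasing a run.* A *shield* is a site path with at most two jumps that equals $\mathtt C$ throughout the core. The shields at site $j$ have $\nu_j$-mass at least $\delta^2/C$, and we draw them from the normalized restriction of $\nu_j$.

Erase a regular run $I=[a,b]$ in $2|I|$ moves, as follows. For $j=a,\dots,b$, replace $P_j$ by a shield and then, if $j>a$, erase site $j-1$. Finally erase site $b$.

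When $P_j$ is replaced by a shield, site $j-1$ has at most $H$ jumps. No jump of site $j+1$ in the core has its multiplier lowered, and at most $\max\{s,H\}$ of its jumps lie outside the core. By (4), this move has acceptance probability at least $C^{-s}\kappa^{-M}$. When a shield is erased, the site and both its neighbors have at most $H$ jumps, so the acceptance probability is at least $1/C$. In both cases the new path has density at most $C\delta^{-2}$ with respect to the proposal.

Let $Z$ be the state just before a given move. Either $Z=P$, or $Z$ agrees with $P$ outside some $[a,j]$. In the second case $Z$ has a shield at $j$, possibly a shield at $j-1$, and direct paths on the rest of $[a,j]$. The same observations about sites $a-1$ and $j+1$ give
$$w(P)\le C^s\,w(Z)\prod_{l=a}^jA^{m_l+4}\le C^s\,w(Z)\prod_{l=a}^jA_1^{m_l}.$$
Integrating out the original heavy paths contributes $\theta^{j-a+1}\le1$, and the shields contribute a density of at most $C\delta^{-4}$. So on the event that $I$ is a regular run, the law of $Z$ is at most $C^s\pi$.

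On this event, a move at site $j$ therefore has mean square increment at most $C^s\kappa^M\mathcal E_j(f)$. By Cauchy–Schwarz,
$$R_I\le4s^2C^s\kappa^M\sum_{j\in I}\mathcal E_j(f).$$
Each site lies in at most $s^4$ intervals of length at most $s^2$. Absorbing powers of $s$ into $C^s$ and applying Proposition 1 proves the lemma. ∎

*Proof of the upper bounds in Theorem 1.* For $c\ge\lambda^2$, (13) and Proposition 1 give $\operatorname{Gap}(\mathsf K_c)\ge1/(Cn)$, and Lemma 1 gives $\tau\le Cn$.

For $c<\lambda^2$, take $s=\lceil2\sqrt L\rceil$ and a suitable $M=(1+o(1))L/\log L$ in Lemma 6. The coefficient of $\|f\|_\infty^2$ is then at most $ne^{-L}$ for large $L$. By Lemma 1,
$$\tau(\epsilon,\omega)\le n\exp\Big((1+o(1))\frac{L\log\kappa}{\log L}+C\sqrt L\Big).$$
With $L=\log(64n)$, this gives the upper bounds in (a) and (b). ∎

## 5. Lower Bounds on the Mixing Time

### 5.1. Traps

We look for local events that the chain leaves slowly, but that are likely to occur somewhere among $n$ sites. The following estimate of their probability is proved in Appendix A.

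**Lemma 7.** *Let $J$ be an interval of at most $D$ sites, and let $B$ be an event determined by the paths in $J$. Then*
$$\pi(B)\ge C_D^{-1}\int_B\inf_{P_{J^c}}\prod_{i\in J}w_i(P)\ \prod_{i\in J}\nu_i(dP_i).$$

A *trap* is an event determined by the paths on a set of sites, its *support*, and on which none of those paths is direct. Recall that $\mathcal E(\mathbf 1_B)$ is the stationary probability of a step from $B$ to $B^c$, and also of a step from $B^c$ to $B$.

**Lemma 8.** *Let $B_1,\dots,B_u$ be traps with disjoint supports of size at most $D$. Suppose that*
$$0<\pi(B_j)\le1/8\quad\text{and}\quad\mathcal E(\mathbf 1_{B_j})\le\zeta\,\pi(B_j)/n\qquad\text{for all }j.$$
*Then $\operatorname{Gap}(\mathsf K_c)\le2\zeta/n$. There is a constant $C_D$ such that, if also $\sum_j\pi(B_j)\ge C_D$, then $\tau\ge n/(16(C_D+1)\zeta)$.*

*Proof.* The first claim follows by testing with $\mathbf 1_{B_1}$.

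Let $X_l=\sum_{j\le l}\mathbf 1_{B_j}$. Erasing a site never creates a trap, and can destroy only the trap whose support contains it. For $f=X_l$ we thus have $\sum_i\nabla_i\le DX_l$. Proposition 1 gives $\operatorname{Var}_\pi X_l\le\frac12C_D\,\mathbb E_\pi X_l$ for a suitable $C_D$. By Chebyshev's inequality,
$$\pi(X_l=0)\le\frac{C_D}{2\,\mathbb E_\pi X_l}.$$
Hence there is a first index $l$ for which $B=\{X_l\ge1\}$ has probability at least $1/2$. By minimality, $\pi(B)\le5/8$ and $\mathbb E_\pi X_l\le C_D+1$. Leaving $B$ requires leaving one of $B_1,\dots,B_l$, so $\mathcal E(\mathbf 1_B)\le(C_D+1)\zeta/n$.

The law $\eta=\pi(\cdot\mid B)$ is $2$-warm, and $\eta\mathsf K_c^t(B^c)\le2t\,\mathcal E(\mathbf 1_B)$. This must reach $3/8-1/4=1/8$ before the chain is within $1/4$ of $\pi$. ∎

### 5.2. Traps at One Site

*Proof of Theorem 3.* Take neighboring letters and a cycle of length $\ell$ that attain $c_-$. Let $M$ be large and let $h<j\le n-h$. Let $B_j$ be the event that site $j$ makes the following jumps, all within $[T/M,T-T/M]$. It jumps to the first letter of the cycle if necessary, goes around the cycle $\lfloor M/\ell\rfloor$ times, and then jumps to $y_j$ if necessary.

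This is a trap with $M+O(1)$ jumps. It has $\nu_j(B_j)\ge C^{-M}/M!$, and $\Gamma_j$ takes a constant value $\Gamma$ on it.

Each neighbor of $j$ can hold its prescribed letter throughout that time interval using at most two jumps. Such paths have mass at least $M^{-2}/C$. Lemma 7 and (4) give
$$\pi(B_j)\ge C^{-1}M^{-2k}c_-^M\,\Gamma\,\nu_j(B_j),\qquad\mu_j(B_j)\le Cc^M\,\Gamma\,\nu_j(B_j).$$
Together with (6), this shows that
$$C^{-M}/M!\le\pi(B_j)\le C^M/M!.\tag{14}$$

To enter $B_j$, the chain must pick site $j$ and propose a path in $B_j$. So $\mathcal E(\mathbf 1_{B_j})\le\mu_j(B_j)/n$, and Lemma 8 applies with $\zeta=CM^{2k}(c/c_-)^M$. Letting $M\to\infty$ with $n$ fixed shows that the gap is zero.

Now take $M=\lfloor\log n/\log\log n\rfloor$. Then $M\log M\le\log n-M\log\log\log n$, so (14) gives $\sum_j\pi(B_j)\to\infty$. Lemma 8 yields the stated bound. ∎

Since $c_-=\lambda$ for the CpG model, this completes the proof of Theorem 1(a).

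For Theorem 1(c), use the same traps with a large constant $M$. Leaving $B_j$ requires picking site $j$, so we may take $\zeta=1$. Lemma 8 then gives $\tau\ge n/C$ and $\operatorname{Gap}(\mathsf K_c)\le2/n$.

### 5.3. Traps at Several Sites

For $c\ge\lambda$, the traps above no longer slow the chain. We use instead a boundary between a block of $\mathtt C$'s and a block of $\mathtt G$'s, which moves back and forth many times just after time zero. Each of its jumps has multiplier $\lambda$, and each such multiplier depends on two sites. This is the source of the threshold $\lambda^2$.

*Proof of the lower bound and vanishing gap in Theorem 1(b).* Let $\lambda\le c<\lambda^2$, and fix $W$ with $(c/\lambda^2)^{2W}\le\lambda^{-3}$. Take an interval of $W+2$ sites on which $\mathbf x$ has only the letters $\mathtt A$ and $\mathtt T$, and relabel it $0,\dots,W+1$. Put $u_i=i(W+1-i)$. For $1\le i\le W$,
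$$u_i\ge W,\qquad u_{i-1}+u_{i+1}=2u_i-2.\tag{15}$$

*The trap.* For $0\le e\le W$, let *state $e$* be the word with $\mathtt C$ at sites $0,\dots,e$ and $\mathtt G$ at sites $e+1,\dots,W+1$. The step from state $i-1$ to state $i$ is a jump $\mathtt G\to\mathtt C$ at site $i$, which has multiplier $\lambda$ because site $i-1$ is $\mathtt C$. The reverse step has multiplier $\lambda$ because site $i+1$ is $\mathtt G$.

For a large integer $M$, fix the following ordered list of jumps.

1. Each site jumps once, producing state $0$.
2. The state follows a closed walk that crosses between $i-1$ and $i$ exactly $u_iM$ times in each direction, for $1\le i\le W$. Such a walk exists by Euler's theorem.
3. Each site moves to its letter in $\mathbf y$ in exactly two jumps.

Let $\delta=\lambda^{-M}$. Let $B$ be the event that the interval makes exactly these jumps, in this order, all before time $\delta T$. Then $B$ is a trap. It has at most $CM$ jumps, so Lemma 7 and (6) give
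$$e^{-CM^2}\le\pi(B)\le\theta(M).\tag{16}$$

*Leaving the trap.* Only an update at a site $i$ of the interval can leave $B$. By (3) and (4), the proposal $\xi$ has a jump before time $\delta T$ with probability at most $C\delta$. Otherwise $\xi$ equals $x_i\in\{\mathtt A,\mathtt T\}$ until time $\delta T$. Since $c\ge\lambda$, each jump of $\xi$ contributes a factor at most one to $\Phi$.

Consider such a $\xi$ at a site $1\le i\le W$. The update removes $2u_iM$ factors $\lambda/c$ at site $i$. It also lowers from $\lambda$ to $1$ the multipliers of $u_{i-1}M$ jumps at site $i-1$ and of $u_{i+1}M$ jumps at site $i+1$. The jumps in items 1 and 3 contribute a bounded factor. By (4) and (15),
$$\alpha_i(P,\xi)\le C\Big(\frac c\lambda\Big)^{2u_iM}\lambda^{-(u_{i-1}+u_{i+1})M}=C\Big[\Big(\frac c{\lambda^2}\Big)^{2u_i}\lambda^2\Big]^M\le C\lambda^{-M}.$$

At $i=0$, the update lowers $WM$ multipliers at site $1$. It may raise those at the outside site $-1$, if that site exists. Hence $\alpha_0(P,\xi)\le C\lambda^{-M}\lambda^{m_{-1}}$.

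On $B$ we have $m_0=3$, so $A^{-4}\le w_0\le A^4$. Condition on the paths at all sites from $0$ onward, and absorb $w_0$ into $w_{-1}$. The remaining paths then have an admissible law with constant $A^5$, and (6) gives $\mathbb E_\pi[\lambda^{m_{-1}}\mid B]\le C$. Site $W+1$ is handled symmetrically. Altogether,
$$\mathcal E(\mathbf 1_B)\le C\lambda^{-M}\pi(B)/n.$$

Letting $M\to\infty$ with $n$ fixed, Lemma 8 shows that the gap is zero. By Assumption 1 there are at least $n^\sigma$ such traps with disjoint supports. Take $M=\lfloor a\sqrt{\log n}\rfloor$ for a small constant $a>0$. By (16), the sum of their probabilities tends to infinity. Lemma 8 then gives $\tau\ge n\lambda^M/C$. ∎

## 6. Sequential Monte Carlo

We use the following result of Marion, Mathews and Schmidler [14], in the form given in [16] and with failure probability $1/4$. Write $L^2(\pi_v,\pi_{v-1})=\mathbb E_{\pi_{v-1}}[(d\pi_v/d\pi_{v-1})^2]$, and let $\tau_v$ be the warm mixing time of the kernel at stage $v$.

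**Theorem 5** ([14]). *Suppose that the initial particles are independent with law $\pi_0$, and that*
$$N\ge\max_vL^2(\pi_v,\pi_{v-1})\cdot\max\{18\log(20V),\,80V^3\epsilon^{-2}\},\qquad s\ge\max_v\tau_v\Big(\frac1{20NV},2\Big).$$
*Then the SMC estimate has relative error at most $\epsilon$ with probability at least $3/4$.*

*Proof of Theorem 4.* Take $V=\lceil\sqrt n\rceil$. The logarithm of the weight at stage $v$ has the form $G=\sum_iG_i$, where $G_i$ depends only on site $i$ and its neighbors, and $|G_i|\le C(m_i+1)/V$. For $0\le t\le2$, the measure $\pi^{(t)}\propto e^{tG}\pi_{v-1}$ is admissible with a constant independent of $n$, $v$ and $t$.

Erasing a peak $i$ changes $G$ by at most $C(m_i+1)/V$, and $m_i$ has bounded second moment by (6). Proposition 1 therefore gives $\operatorname{Var}_{\pi^{(t)}}G\le Cn/V^2\le C$. This variance equals $\Psi''(t)$, where $\Psi(t)=\log\mathbb E_{\pi_{v-1}}e^{tG}$. Hence
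$$\log L^2(\pi_v,\pi_{v-1})=\Psi(2)-2\Psi(1)+\Psi(0)\le C,$$
and $N=O(n^{3/2}\epsilon^{-2})$ particles suffice.

Let $\beta=v/V$. Relative to $\gamma$, the multiplier of $\pi_v$ is $c^{1-\beta}\phi^\beta$. Its threshold in Theorem 2(b) is $c^{1-\beta}c_+^\beta\le c$, and its rates are bounded above and below uniformly in $\beta$. So $s=O(n\log(n/\epsilon))$ suffices, and $NVs=O(n^3\epsilon^{-2}\log(n/\epsilon))$. ∎

## 7. Conclusion

At bounded divergence time, islands of observed mutations do not slow the single-site Metropolis chain beyond $n^{1+o(1)}$ steps. The remaining slowdown comes from rare bursts of *unobserved* mutations, and its size depends on how the rates are factored. For the CpG model, a proposal that dominates every rate removes the traps at one site. Removing the traps at several sites takes a further factor of $\lambda$.

These are asymptotic statements. Our constants grow rapidly with $T_0$ and with the strength of the interaction, and we do not claim that $c=\lambda^2$ is the best choice at a given sequence length. By Theorem 2(c), the three phases do not affect the order of $\tau$ when $T$ is polynomially small. The proofs use the one-dimensional geometry and do not cover long-range contexts.

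We have not determined the constant in Theorem 1(b). For general models, we do not know whether the range $c_-\le c<c_+$ contains only the behaviors found here.

## Appendix A. Supporting Results

### A.1. Proof of Lemma 2

Let $S$ be removable, with $m_j\ge2$ for all $j\in S$. Erasing $S$ changes $w_j$, for $j\in S$, by a factor of at most $A^{m_j+3}$. For a neighbor $l\notin S$ of $j$, it changes $w_l$ by a factor of at most $A^{2(m_l+1)}\le A^{2(m_j+h+1)}$. No other factor changes. Thus
$$w(P)\le w(P^S)\prod_{j\in S}A_0^{m_j},\qquad A_0=A^{4+2k(h+2)}.$$
Multiply by $F(P^S)$ and integrate over $P$ and the new direct paths. The original paths in $S$ factor out of the integral, and $\nu_j^0\le\nu_j$. This proves (5) with $A_0$ in place of $A_1$.

For (6), assume $S\neq\emptyset$ and let $d(l)$ be the distance from $l$ to $S$. On the event in (6), the set
$$S'=\{l:m_l\ge2+d(l)\}$$
contains $S$. It is removable, because neighbors $j\in S'$ and $l\notin S'$ satisfy
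$$m_l<2+d(l)\le2+d(j)+h\le m_j+h.$$
Apply the bound just proved with $F=1$, and sum over the possible values of $S'$. With $\theta_0(u)=\sum_{m\ge u}(AA_0)^m/m!$, the probability in (6) is at most
$$\prod_{j\in S}\int_{B_j}A_0^{m_j}d\nu_j\ \cdot\prod_{l\notin S}\big(1+\theta_0(2+d(l))\big).$$
At most $2|S|$ sites lie at each distance from $S$. The last product is therefore at most $A_2^{|S|}$, where $A_2=\exp(2\sum_{u\geq0}\theta_0(u))<\infty$. Taking $A_1=A_0A_2$ gives both (5) and (6). ∎

### A.2. Proof of Lemma 7

At most $k$ sites outside $J$ have a neighbor in $J$. By (6), all of them are light with probability at least $1-k\theta\ge1/2$. Condition on any such value of $P_{J^c}$.

The conditional density of $P_J$ is proportional to $\prod_{i\in J}w_i$ times the factors of these outside sites. The product of those factors lies between $A^{-k(H+1)}$ and $A^{k(H+1)}$. The normalizing constant is thus at most
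$$A^{k(H+1)}\prod_{i\in J}\int A^{m_i+1}d\nu_i\le A^{k(H+1)}\big(Ae^{A^2}\big)^D.$$
The claim follows with $C_D=2A^{2k(H+1)}(Ae^{A^2})^D$. ∎
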